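\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Iacc}{I_{\mathrm{acc}}}
\newcommand{\ks}{\kappa_{\mathrm{sep}}}
\newcommand{\kw}{\kappa_{\mathrm{sep}}^{\ast}}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{A dichotomy for quantum data hiding over mictodiactic channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcast channel is mictodiactic if it sends the maximally mixed input to
the maximally mixed output. Lupo, Wilde, and Lloyd showed that such a channel
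hides classical data from two separated receivers at the rate
$\chi-\log d_+-\log\gamma$. Here $\chi$ is the Holevo information of uniformly
random pure inputs, $d_+$ is the larger output dimension, and $\gamma\geq1$ is
a second-moment parameter. We prove a dichotomy for all finite-dimensional
mictodiactic channels. If every eigenprojection of every output of every tensor
power is separable, then not even one bit can be hidden from separable
measurements. In every other case the data hiding capacity is positive and is
at least $\chi-\min\{\log\gamma,\,0.61\text{ bits}\}$, with no $\log d_+$ term.
This rate refers to the original security criterion, which averages over a
uniform message. Positivity also holds with worst-case security. For arbitrary
finite-dimensional channels we achieve $\chi-\log d_+-0.61$ bits with
worst-case security. We also show that two independent finite-dimensional
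channels, one to each receiver, have positive data hiding capacity if and only
if each has two non-commuting outputs.
\end{abstract}

\section{Introduction}

Two parties who hold the halves of a classical record can learn everything in
it by talking to each other. For a quantum record this is false. A message can
be encoded so that a joint measurement reveals it, while local operations and
classical communication (LOCC) reveal almost nothing. This is quantum data
hiding \cite{TDL01,DLT02,EW02}.

For noiseless systems a good deal is known. Random constructions hide data at
high rates \cite{HLSW04}, and generic states hide a bit from separable
measurements \cite{AL}. Recent work gives hiding schemes with separable states
\cite{ML,HK} and optimal bounds for hiding one bit \cite{Li}. Liu \emph{et al.}
\cite{Liu} have found noise thresholds below which a random pair of states from
a 2-design remains distinguishable.

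The capacity problem for noisy channels was posed by Lupo, Wilde, and Lloyd
\cite{LWL}. For a mictodiactic channel $\N_{A\to BC}$, their main theorem
bounds the bit-hiding capacity by
\begin{equation}\label{old}
\kappa(\N)\geq\chi(\N)-\log d_+-\log\gamma ,\qquad d_+=\max\{d_B,d_C\}.
\end{equation}
They suggested that $\chi(\N)-\log d_+$ might be achievable, and they left the
extension to general channels open. We know of no later improvement of
\eqref{old}. The term $\log d_+$ is at least half of the largest possible value
of $\chi(\N)$, so moderate noise already makes the bound void. This raises two
questions. Which noisy channels can hide data at all, and is a penalty that
grows with the dimension necessary?

For mictodiactic channels and separable measurements we answer both. Hiding is
possible exactly when some output of some tensor power has an entangled
eigenprojection. Whenever this holds, the rate $\chi(\N)-0.61$ bits is
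achievable under the security criterion of \cite{LWL}
(Theorems~\ref{converse} and~\ref{main}). These rates come from a coding theorem
that also applies to other channels (Theorem~\ref{general}). It shows that a
pair of independent channels hides data from LOCC at a positive rate unless one
of them has commuting outputs (Corollary~\ref{indep}). The suggested rate
$\chi(\N)-\log d_+$ turns out to be unattainable for some mictodiactic channels,
although it is exceeded by all those that can hide from separable measurements.

Our code is a randomized code of the kind used in \cite{HLSW04,LWL}. In those
papers the term $\log d_+$ pays for a union bound over a net of product
vectors. We make two changes. First, we concentrate the leakage averaged over
messages, so that the message itself helps to pay for the union bound. This
mechanism is familiar from data locking \cite{DHLST04,DFHL}, where related
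methods give key generation within one bit of the classical capacity of
covariant channels \cite{LL14}. Second, we replace the net by a matrix
concentration inequality on $k$ copies of each factor of a product vector. The
copies cost a factor $k$ in the number of samples, but they contain $k^2$ pairs.
We show that this is a strict gain when a state built from the square roots of
the outputs is entangled. Passing to many copies is an idea borrowed from
symmetric extensions \cite{DPS04} and Kikuchi matrices \cite{WEM19}.

\section{Preliminaries}

Hilbert spaces are finite dimensional, except in one bosonic example.
Logarithms are natural, and numbers quoted in bits have been converted. We write
$\pi$ for a maximally mixed state, $\|\cdot\|$ for the vector or operator norm,
and $(u)_+=\max\{u,0\}$. If $w$ is a vector of one receiver, $w^\dagger$ denotes
the partial inner product $\langle w|\otimes I$ or $I\otimes\langle w|$. A
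channel $\N_{A\to BC}$ is \emph{mictodiactic} if $\N(\pi_A)=\pi_{BC}$.

A positive operator on $BC$ is \emph{separable} if it is a sum of tensor
products of positive operators, and \emph{entangled} otherwise. A measurement is
separable if all its elements are. Every LOCC measurement is separable. A
\emph{product frame} is a finite family $\phi=\{\phi_y\}$ of unnormalized
product vectors with $\sum_y\proj{\phi_y}=I$. Since separable measurements can
be refined to product frames, security against product frames implies security
against all separable measurements.

An \emph{output ensemble} of $\N$ is a finite family $\cE=\{p_x,\rho_x\}$ of
output states with probabilities $p_x>0$. With $S$ the von Neumann entropy, put
\begin{equation}
\bar\rho=\sum_xp_x\rho_x,\qquad S_\ast=\sum_xp_xS(\rho_x),\qquad
\chi(\cE)=S(\bar\rho)-S_\ast .
\end{equation}
The accessible information $\Iacc(\cE)\leq\chi(\cE)$ is the supremum of $I(X;Y)$
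over outcomes $Y$ of all joint measurements on $BC$. Under tensor products of
ensembles, $\chi$ is additive and $\Iacc$ is subadditive. The latter follows
from $I(X_1X_2;Y)=I(X_1;Y)+I(X_2;Y|X_1)$.

The \emph{uniform ensemble} consists of the states $\N(\psi)$ for a Haar-random
pure state $\psi$. We denote its Holevo information by $\chi(\N)$ and its
accessible information by $\iota(\N)$. Haar-random states in dimension $d$ have
accessible information $\log d-\sum_{j=2}^d1/j$ \cite{JRW94}. By data
processing,
\begin{equation}\label{061}
\iota(\N)\leq\log d_A-\sum_{j=2}^{d_A}\frac1j<0.61\text{ bits}.
\end{equation}
The parameter in \eqref{old} is
$\gamma=\frac{2d_B^2d_C^2}{d_A(d_A+1)}\|\N^{\otimes2}(P_{\rm sym})\|$, where
$P_{\rm sym}$ projects onto the symmetric subspace. For a mictodiactic channel
and a rank-one measurement we have $\int d\psi\,p(y|\psi)^2\leq\gamma\,p(y)^2$.
Jensen's inequality gives
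$I(\psi;Y)\leq\log\sum_y\int d\psi\,p(y|\psi)^2/p(y)$, and hence
\begin{equation}\label{iotagamma}
\iota(\N)\leq\log\gamma .
\end{equation}

\begin{remark}\label{discrete}
Average the uniform ensemble over the cells of finer and finer partitions of the
sphere. This gives output ensembles with average $\N(\pi_A)$, accessible
information at most $\iota(\N)$, and Holevo information tending to $\chi(\N)$.
\end{remark}

\section{Quantum data hiding capacities}

\begin{definition}[Bit-hiding protocol \cite{LWL}]
An $(n,M,\delta,\varepsilon)$ protocol is given by $M$ inputs of
$\N^{\otimes n}$, with outputs $\rho(1),\dots,\rho(M)$, and a joint measurement
$\{\Lambda^m\}$, subject to two conditions.
\begin{itemize}
\item \emph{(Correctness)} $\frac1M\sum_m\Tr[\Lambda^m\rho(m)]\geq1-\delta$.
\item \emph{(Security)} Each LOCC measurement $\M$ admits a state $\sigma$ with
\begin{equation}\label{sec}
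\frac1M\sum_m\|\M(\rho(m)-\sigma)\|_1\leq\varepsilon .
\end{equation}
\end{itemize}
\end{definition}

\begin{definition}[Bit-hiding capacities]
The capacity $\kappa(\N)$ of \cite{LWL} is the supremum of
$\liminf_n\frac1n\log M_n$ over sequences of $(n,M_n,\delta_n,\varepsilon_n)$
protocols with $\delta_n,\varepsilon_n\to0$. Requiring \eqref{sec} for all
separable measurements defines $\ks(\N)$. Replacing in addition the average in
\eqref{sec} by a maximum over $m$ defines the worst-case capacity $\kw(\N)$.
\end{definition}

We have $\kw\leq\ks\leq\kappa\leq C_{\rm cl}$, where $C_{\rm cl}$ is the
classical capacity from $A$ to $BC$. Criterion \eqref{sec} assumes that the
receivers know nothing about the message in advance. Like other criteria that
permit locking, it need not survive side information \cite{KRBM07}. This is why
we also keep track of $\kw$.

\begin{remark}\label{pad}
If $\N$ has an output that is a product state, then each capacity of $\N$ is at
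least $1/\ell$ times the same capacity of $\N^{\otimes\ell}$. Indeed, leftover
channel uses can carry that product state, which the receivers could have
prepared themselves.
\end{remark}

\section{Upper bound for channels with separable eigenprojections}

\begin{definition}
A channel $\N_{A\to BC}$ is \emph{spectrally entangled} if, for some
$\ell\geq1$, some output of $\N^{\otimes\ell}$ has an eigenspace whose projector
is entangled across $B^\ell:C^\ell$.
\end{definition}

The output state itself may be separable and arbitrarily close to $\pi$.

\begin{theorem}\label{converse}
Let $\N$ be mictodiactic and not spectrally entangled. Every protocol with
$M\geq2$ that satisfies \eqref{sec} for all separable measurements has
$\varepsilon+2\delta\geq2/3$. In particular, $\ks(\N)=0$.
\end{theorem}

\begin{IEEEproof}
Put $z_m=1$ for $\lfloor M/2\rfloor$ messages, $z_m=-1$ for another
$\lfloor M/2\rfloor$, and $z_m=0$ for the remaining message if there is one. Let
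$T=\frac1M\sum_mz_m\rho(m)$. This is the image of a traceless Hermitian
operator, so $\pi+\lambda T$ is an output of $\N^{\otimes n}$ for small
$\lambda>0$. The spectral measurement $\M$ of $T$ is therefore separable. Since
$\sum_mz_m=0$, security gives $\|T\|_1=\|\M(T)\|_1\leq\varepsilon$. Correctness
gives
\begin{equation}
\|T\|_1\geq\Tr\Big[T\sum_mz_m\Lambda^m\Big]
\geq\frac{2\lfloor M/2\rfloor}{M}-2\delta\geq\frac23-2\delta .
\end{equation}
\end{IEEEproof}

\section{Lower bounds on quantum data hiding capacity}

Our main result is that Theorem~\ref{converse} describes the only obstruction.

\begin{theorem}\label{main}
Let $\N_{A\to BC}$ be mictodiactic and spectrally entangled. Then $\kw(\N)>0$,
and
\begin{equation}\label{new}
\kappa(\N)\geq\ks(\N)\geq\chi(\N)-\iota(\N)
\geq\chi(\N)-\min\{\log\gamma,\ 0.61\text{ bits}\}.
\end{equation}
More generally, $\ks(\N)\geq\chi(\cE)-\Iacc(\cE)$ for every output ensemble
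$\cE$ whose average is a product state.
\end{theorem}

We deduce it from a theorem about general channels. The \emph{Gram state} of an
ensemble is the state
\begin{equation}
\Gamma_{XBC}=\sum_{x,x'}\sqrt{p_xp_{x'}}\,|x\rangle\langle x'|\otimes
\sqrt{\rho_x}\sqrt{\rho_{x'}} .
\end{equation}
We call the ensemble \emph{two-sided} if $\bar\rho=\bar\rho_B\otimes\bar\rho_C$
and $\Gamma$ is entangled across both cuts $XB:C$ and $XC:B$.

\begin{theorem}\label{general}
Let $\cE$ be an output ensemble of any channel $\N_{A\to BC}$. Put
$R=\chi(\cE)-\Iacc(\cE)$ and $S_+=\max\{S(\bar\rho_B),S(\bar\rho_C)\}$.
\begin{enumerate}
\item[(i)] If $R>S_+$, then $\ks(\N)\geq R$ and $\kw(\N)\geq R-S_+$.
\item[(ii)] If $\bar\rho$ is a product state and some tensor power of $\N$ has a
two-sided output ensemble, then $\ks(\N)\geq R$ and $\kw(\N)>0$.
\end{enumerate}
\end{theorem}

Part (i) and Remark~\ref{discrete} give, for every channel,
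\begin{equation}\label{allchannels}
\kw(\N)\geq\chi(\N)-\log d_+-\iota(\N).
\end{equation}
By \eqref{iotagamma} this contains \eqref{old}, with no mictodiactic assumption
and with worst-case security. Part (ii) settles positivity when the two
receivers suffer independent noise.

\begin{corollary}\label{indep}
Let $\N=\N_1\otimes\N_2$, where $\N_1$ has output $B$ and $\N_2$ has output $C$.
Then $\kappa(\N)>0$ if and only if each of $\N_1$ and $\N_2$ has two
non-commuting outputs. In that case $\kw(\N)>0$ and
$\ks(\N)\geq\chi(\N)-\iota(\N)$.
\end{corollary}

We give some examples before the proofs.

\emph{Depolarizing channel.} Let $\N(\rho)=p\rho+(1-p)\pi$ in dimension
$d=d_Bd_C$, with $d_B,d_C\geq2$ and $0<p\leq1$. Since $\chi(\N)\leq p\log d$,
the bound \eqref{old} is void for $p\leq1/2$. But an entangled pure input is a
nondegenerate eigenvector of its output, so Theorem~\ref{main} applies. As
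$C_{\rm cl}(\N)=\chi(\N)$ \cite{King03}, for every $p>0$ we obtain
$\kappa(\N)>0$ and
\begin{equation}
C_{\rm cl}(\N)-0.61\text{ bits}\leq\kappa(\N)\leq C_{\rm cl}(\N).
\end{equation}
For $p=1$, applying this to $\N^{\otimes\ell}$ with $\ell\to\infty$ gives
$\kappa(\N)=\log(d_Bd_C)$.

\emph{Generic channels.} If $d_A,d_B,d_C\geq2$, Lebesgue-almost every
mictodiactic channel is spectrally entangled. To see this, fix a traceless
Hermitian $T\neq0$ on $A$. For each traceless Hermitian $T'$ on $BC$, the map
$\rho\mapsto\Tr[\rho]\pi+\lambda\Tr[T\rho]T'$ is a mictodiactic channel for
small $\lambda$. So $\N\mapsto\N(T)$ maps the affine hull of the mictodiactic
channels onto the traceless Hermitian operators. Almost all of these have simple
spectrum and entangled eigenvectors. Finally, $\N(T)$ has the same eigenspaces
as the output $\N(\pi_A+\lambda T)$.

\emph{The rate $\chi(\N)-\log d_+$.} A spectrally entangled channel has
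$d_+\geq2$, so \eqref{new} exceeds this rate. On the other hand, let
$d_B=d_C\geq2$, let $\N_1$ be the identity, and let $\N_2$ be complete
dephasing. Then $\N_1\otimes\N_2$ is mictodiactic. Almost every pure input has
output entropy below $\log d_C$, so $\chi>\log d_+$. Yet $\kappa=0$ by
Corollary~\ref{indep}.

\emph{Beamsplitter.} Let the receivers hold the two outputs of a lossless
beamsplitter of transmissivity $\tau\in(0,1)$, with vacuum in the second port
and mean input photon number at most $N_S>0$. Coherent-state encodings hide at
most $1.45$ bits per mode \cite[Theorem~2]{LWL}. Restrict instead $\ell$ input
modes to the subspace with exactly $\lfloor\ell N_S\rfloor$ photons. With
$g(u)=(u+1)\log(u+1)-u\log u$, this finite-dimensional isometric channel has
$\chi=\ell g(N_S)-o(\ell)$ and $S_+\leq\ell g(\max\{\tau,1-\tau\}N_S)$. So
Theorem~\ref{general}(i) applies for large $\ell$, and leftover modes can carry
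the vacuum. The energy-constrained capacity $\kappa$ therefore equals the
classical capacity $g(N_S)$ \cite{GGLMSY04}.

\subsection{Proof of Theorem \ref{main} and Corollary \ref{indep}}

We assume Theorem~\ref{general} here and prove it in the next subsection.

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Let $P$ be an entangled eigenprojection of an output $\rho$ of
$\N^{\otimes\ell}$. For all real $\lambda$ near zero,
$\rho_\lambda=\pi+\lambda(\rho-\pi)$ is a positive definite output. The real
span of the operators $\sqrt{\rho_\lambda}$ is closed, so it contains their
derivatives of all orders at $\lambda=0$. These are nonzero multiples of the
powers $(\rho-\pi)^j$, $j\geq0$. Hence the span contains $P$.

Choose a finite set of values of $\lambda$, symmetric about zero, whose
operators $\sqrt{\rho_\lambda}$ have $P$ in their span. Give these outputs equal
probabilities. The resulting ensemble has average $\pi$, and there is a vector
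$v$ on $X$ with $\ev{v}{\Gamma}=P^2=P$. If $\Gamma$ were separable across either
cut, then $P$ would be separable. So the ensemble is two-sided. Now apply
Theorem~\ref{general}(ii), Remark~\ref{discrete}, \eqref{061}, and
\eqref{iotagamma}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{indep}]
Suppose that all outputs of $\N_2$ commute, the case of $\N_1$ being symmetric.
The second receiver can measure each system in their common eigenbasis without
changing any output of $\N^{\otimes n}$, and forward the results. Thus LOCC
reproduces the statistics of the decoder. Then
$1-\delta\leq1/M+\varepsilon/2$, and $\kappa(\N)=0$.

For the other direction, we claim that the Gram state of two equiprobable
non-commuting states $\tau_0,\tau_1$ is entangled between the label and the
system. Suppose that it equals $\sum_y\proj{\zeta_y}$ with nonzero product
vectors $\zeta_y$. These lie in its range, so
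$\zeta_y=\sum_j|j\rangle\otimes\sqrt{\tau_j}\,\xi_y$ for some $\xi_y$. Being a
product means that $\sqrt{\tau_j}\,\xi_y=\lambda_{jy}w_y$ for a vector $w_y$.
Since $\ev{\xi_y}{\sqrt{\tau_j}}>0$ for some $j$, we can rescale $w_y$ so that
$\langle\xi_y|w_y\rangle=1$. Then $\lambda_{jy}=\ev{\xi_y}{\sqrt{\tau_j}}$ is
real. The off-diagonal block
$\frac12\sqrt{\tau_0}\sqrt{\tau_1}=\sum_y\lambda_{0y}\lambda_{1y}\proj{w_y}$ is
therefore Hermitian. So $\tau_0$ and $\tau_1$ commute, a contradiction.

Take such a pair of outputs for each of $\N_1$ and $\N_2$. The tensor product of
the two ensembles is two-sided. Since $\N(\pi_A)$ is a product state,
Theorem~\ref{general}(ii) and Remark~\ref{discrete} finish the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{general}}

Fix an output ensemble, and abbreviate $\chi=\chi(\cE)$ and $\Iacc=\Iacc(\cE)$.
A random codeword has output $\varrho=\rho_{X_1}\otimes\dots\otimes\rho_{X_n}$,
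where the $X_i$ are independent with distribution $p$. Its mean is
$\sigma=\bar\rho^{\otimes n}$. For rates $a,b>0$ put $K=\lceil e^{na}\rceil$ and
$J=\lceil e^{nb}\rceil$. Let $\Xi$ be the average of $K$ independent copies of
$\varrho$. It is again an output of $\N^{\otimes n}$.

For $\nu>0$, let $G_B$ be the spectral projector of $\bar\rho_B^{\otimes n}$ for
the eigenvalues that are at least $e^{-n(S(\bar\rho_B)+\nu)}$. Define $G_C$
likewise, and set $G=G_B\otimes G_C$. Then
$\Tr G_B\leq e^{n(S(\bar\rho_B)+\nu)}$, and similarly for $C$. The law of large
numbers gives $\Tr[G\sigma]\to1$. We use the gentle measurement lemma \cite{W99}
in the form $\|\omega-G\omega G\|_1\leq2\sqrt{1-\Tr[G\omega]}$ for states
$\omega$. In particular, $\|\sigma-G\sigma G\|_1\to0$.

For a product frame $\phi$ on $B^nC^n$, the vectors $\xi_y=G\phi_y$ are product
vectors with $\sum_y\proj{\xi_y}=G$. Define
\begin{equation}
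\Delta_\phi(\Xi)=\sum_y\big(\ev{\phi_y}{\sigma-G\Xi G}\big)_+\in[0,1].
\end{equation}
Call $(a,b)$ \emph{admissible} if there are $\nu>0$ and $\epsilon_n\to0$ such
that, for large $n$ and independent copies $\Xi_1,\dots,\Xi_J$ of $\Xi$,
\begin{equation}\label{adm}
\Pr\Big\{\sup_\phi\frac1J\sum_{j=1}^J\Delta_\phi(\Xi_j)\leq\epsilon_n\Big\}
\geq1-e^{-n^2}.
\end{equation}
We first show that an admissible pair with $a+b<\chi$ yields
\begin{equation}\label{rates}
\ks(\N)\geq\chi-a,\qquad\kw(\N)\geq\chi-a-b .
\end{equation}

\subsubsection{Correctness}

Take $0<r<\chi-a-b$ and $M_0=\lceil e^{nr}\rceil$. Draw $M_0JK$ independent
codewords $\varrho_{mji}$, and put $\Xi_{mj}=\frac1K\sum_i\varrho_{mji}$. The
total rate $r+a+b$ is below $\chi$. By the random coding theorem of Holevo,
Schumacher, and Westmoreland \cite{H98,SW97}, a joint measurement then recovers
$(m,j,i)$ with an average error whose expectation tends to zero. We also have
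$M_0e^{-n^2}\to0$. By Markov's inequality and the union bound, we can fix codes
with vanishing error for which the event in \eqref{adm} holds for every $m$.

\subsubsection{Security}

The numbers $\ev{\phi_y}{\sigma-G\Xi G}$ sum to $1-\Tr[G\Xi]\geq0$. Hence
$1-\Tr[G\Xi]\leq\Delta_\phi(\Xi)$, and their absolute values sum to at most
$2\Delta_\phi(\Xi)$. By gentle measurement, the measurement $\M_\phi$ defined by
$\phi$ satisfies $\|\M_\phi(\Xi-\sigma)\|_1\leq4\sqrt{\Delta_\phi(\Xi)}$. For
every $m$ and every $\phi$ we conclude that
\begin{equation}
\frac1J\sum_j\|\M_\phi(\Xi_{mj}-\sigma)\|_1\leq4\sqrt{\epsilon_n}.
\end{equation}
Using $(m,j)$ as the message, with output $\Xi_{mj}$, gives security \eqref{sec}
at rate $r+b$. Using $m$ as the message, with output $\frac1J\sum_j\Xi_{mj}$,
gives worst-case security at rate $r$. This proves \eqref{rates}.

It remains to find admissible pairs. The leakage to a frame that is chosen
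before the code is measured by
\begin{equation}
e_n=\sup_\phi\sum_y\E\,\big|\ev{\xi_y}{\Xi-\sigma}\big| .
\end{equation}

\begin{lemma}\label{fixed}
If $a>\Iacc$, then $e_n\to0$ for every $\nu>0$.
\end{lemma}

The proof is in Appendix~\ref{app:fixed}. The difficulty is that the receivers
choose their frame after seeing the code. When $b$ is large, a net handles this.

\begin{proposition}\label{net}
If $a>\Iacc$ and $b>S_+$, then $(a,b)$ is admissible.
\end{proposition}

\begin{IEEEproof}
Take $0<\nu<b-S_+$. For a unit product vector $\psi$ in the range of $G$, the
variables $f_j(\psi)=(\ev{\psi}{\sigma-\Xi_j})_+$ are independent and lie in
$[0,\ev{\psi}{\sigma}]$. By Hoeffding's inequality,
\begin{equation}\label{hoeff}
\frac1J\sum_jf_j(\psi)\leq\E f_1(\psi)+\frac1n\ev{\psi}{\sigma}
\end{equation}
except with probability $e^{-2J/n^2}$. The pure states in dimension $D$ have a
trace-norm $\epsilon$-net with at most $(5/\epsilon)^{2D}$ points \cite{HLSW04}.
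Take such nets in the ranges of $G_B$ and $G_C$, with
$\epsilon=(d_Bd_C)^{-n}/n$. Their product has $\exp(O(n)e^{n(S_++\nu)})$ points.
So for large $n$, \eqref{hoeff} holds at all of them except with probability
$e^{-n^2}$.

The three terms of \eqref{hoeff} are $1$-Lipschitz in $\proj\psi$ for the trace
norm. Thus \eqref{hoeff} extends to all $\psi$ with an additive error
$6\epsilon$. Apply it to $\xi_y/\|\xi_y\|$ for each nonzero $\xi_y$, multiply by
$\|\xi_y\|^2$, and sum over $y$. This gives
$\frac1J\sum_j\Delta_\phi(\Xi_j)\leq\|\sigma-G\sigma G\|_1+e_n+7/n$.
\end{IEEEproof}

Letting $a\downarrow\Iacc$ and $b\downarrow S_+$ in \eqref{rates} proves part
(i).

In part (ii) the whole code may be exponentially smaller than the local
dimensions, and the net is too large. The next lemma replaces it. Let
$h(u)=(1-u)_+$. For an operator $Y$, a unit product vector
$\psi=\psi_B\otimes\psi_C$ with unit factors, and an integer $k\geq1$, define
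\begin{equation}
v_k(Y,\psi)=\frac{\|\psi_B^\dagger Y\psi\|^2+\|\psi_C^\dagger Y\psi\|^2}{k}
+\frac{\|Y\psi\|^2}{k^2}.
\end{equation}

\begin{lemma}\label{copies}
Let $Y_1,\dots,Y_J$ be independent copies of a bounded random operator $Y\geq0$
on a bipartite space of dimension $D$, and let $\epsilon>0$. With probability at
least $1-D^ke^{-J\epsilon^2/8}$, all unit product vectors $\psi$ satisfy
\begin{equation}
\frac1J\sum_jh(\ev{\psi}{Y_j})\leq\E\,h(\ev{\psi}{Y})
+\sqrt{\E\,v_k(Y,\psi)}+\epsilon .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:copies}. The terms of order $1/k$ in $v_k$ are
controlled by the entanglement of the Gram state.

\begin{lemma}\label{gram}
Let the ensemble be two-sided. The following bounds hold for every finite family
of vectors $\xi_y$ with $\sum_y\proj{\xi_y}\leq I$, and all nonrandom unit
vectors $w_y$ that lie either all in $B^n$ or all in $C^n$.
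\begin{enumerate}
\item[(a)] There are $\eta\in(0,\chi)$ and $t_0\in(0,\frac12]$, depending only
on the ensemble, such that
\begin{equation}
\sum_y\E\|w_y^\dagger\varrho^{1/2+it}\xi_y\|^2\leq e^{-n\eta}
\qquad(|t|\leq t_0).
\end{equation}
\item[(b)] For each $\mu>0$ there are $s>0$ and, for each $n$, a function
$\tilde\varrho$ of $\varrho$, both independent of $\xi_y$ and $w_y$, such that
$0\leq\tilde\varrho\leq\varrho$, $\E\Tr\tilde\varrho\to1$, and
\begin{equation}
\Tr\tilde\varrho^2\leq e^{-n(S_\ast-\mu)},\qquad
\sum_y\E\|w_y^\dagger\tilde\varrho\,\xi_y\|^2\leq4e^{-n(S_\ast+s)} .
\end{equation}
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gram}. We now combine the three lemmas.

\begin{proposition}\label{gap}
Let the ensemble be two-sided, and let $\min\{\Iacc,\chi-\eta\}<a<\chi$. Then
$(a,b)$ is admissible for some $b\in(0,\chi-a)$.
\end{proposition}

\begin{IEEEproof}
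Apply Lemma~\ref{gram}(b) with $\mu=(\chi-a)/2$. Choose $b<\chi-a$ close enough
to $\chi-a$, and $\nu>0$ small enough, that
\begin{equation}\label{choice}
a+b>\chi-s+2\nu,\qquad a+2b>\chi+\mu+2\nu .
\end{equation}
If $a>\chi-\eta$, require also that $a>\chi-\eta+3\nu$.

\emph{Step 1: $e_n\to0$.} By Lemma~\ref{fixed} we may assume $a>\chi-\eta$. Let
$\varrho'$ be the part of $\varrho$ with eigenvalues at most
$e^{-n(S_\ast-\nu)}$. Then $\E\Tr[\varrho-\varrho']\to0$ by the law of large
numbers, and $\varrho'\leq e^{-n(S_\ast-\nu)/2}\varrho^{1/2}$. If $w_y$ is the
normalized $C^n$ factor of $\xi_y$, then
$\ev{\xi_y}{\varrho^{1/2}}\leq\|\xi_y\|\,\|w_y^\dagger\varrho^{1/2}\xi_y\|$.
We bound the contribution of $\varrho'$ by its standard deviation, and then use
Cauchy--Schwarz and Lemma~\ref{gram}(a):
\begin{align}
e_n&\leq2\,\E\Tr[\varrho-\varrho']
+\sup_\phi\frac1{\sqrt K}\sum_y\big(\E\ev{\xi_y}{\varrho'}^2\big)^{1/2}\\
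&\leq o(1)+\big(K^{-1}e^{-n(S_\ast-\nu)}e^{-n\eta}\Tr G\big)^{1/2}
\leq o(1)+e^{n(\chi-\eta+3\nu-a)/2}\to0 .
\end{align}

\emph{Step 2: reduction to unit product vectors.} Because $\sigma$ is a product
state, $L=G\sigma^{-1/2}$ is a product $L_B\otimes L_C$ of positive operators.
Here the inverse is taken on the support. We have
$\|L\|^2\leq e^{n(S(\bar\rho)+2\nu)}$. Obtain $\tilde\Xi$ from $\Xi$ by replacing
each codeword $\varrho$ with $\tilde\varrho$, and put $Y=L\tilde\Xi L$.

Given a frame, let $q_y=\ev{\phi_y}{\sigma}$, so that $\sum_yq_y=1$. Outcomes
with $q_y=0$ do not contribute to $\Delta_\phi$, and we omit them. The vectors
$\psi_y=\sigma^{1/2}\phi_y/\sqrt{q_y}$ are unit product vectors, and
$L\psi_y=\xi_y/\sqrt{q_y}$. Since $\tilde\Xi\leq\Xi$,
\begin{equation}\label{deltaY}
\Delta_\phi(\Xi)\leq\sum_y\big(q_y-\ev{\xi_y}{\tilde\Xi}\big)_+
=\sum_yq_y\,h(\ev{\psi_y}{Y}).
\end{equation}
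For every frame, the triangle inequality gives
\begin{equation}\label{mean}
\sum_yq_y\,\E\,h(\ev{\psi_y}{Y})\leq\|\sigma-G\sigma G\|_1+e_n
+\E\Tr[\varrho-\tilde\varrho]\to0 .
\end{equation}

\emph{Step 3: the variance.} The map $v_k(\cdot,\psi)$ is a nonnegative
quadratic form, and $Y$ is an average of $K$ independent copies of
$L\tilde\varrho L$. Therefore
\begin{equation}
\E\,v_k(Y,\psi)\leq v_k(\E Y,\psi)+\frac1K\,\E\,v_k(L\tilde\varrho L,\psi).
\end{equation}
As $0\leq\E Y\leq L\sigma L\leq I$, the first term is at most $3/k$. For the
second, let $w_y$ be a unit vector of which $L_C\psi_{y,C}$ is a multiple. Then
$\|\psi_{y,C}^\dagger L\zeta\|\leq\|L\|\,\|w_y^\dagger\zeta\|$ for every vector
$\zeta$, and the same holds for $B$. Also
$\sum_y\|\tilde\varrho\,\xi_y\|^2\leq\Tr\tilde\varrho^2$. Lemma~\ref{gram}(b)
now gives, for every frame,
\begin{equation}\label{var}
\sum_yq_y\,\E\,v_k(Y,\psi_y)\leq\frac3k+\frac{8\,e^{n(\chi-s+2\nu)}}{Kk}
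+\frac{e^{n(\chi+\mu+2\nu)}}{Kk^2}.
\end{equation}
Take $k=\lfloor J/n^4\rfloor$. By \eqref{choice}, the right side tends to zero.

\emph{Step 4: concentration.} Apply Lemma~\ref{copies} with this $k$ and
$\epsilon=1/n$. It fails with probability at most
$\exp(kn\log(d_Bd_C)-J/(8n^2))$, which is below $e^{-n^2}$ for large $n$. When
it holds, it applies to the vectors $\psi_y$ of all frames at once. Average it
with the weights $q_y$, and use \eqref{deltaY}, \eqref{mean}, \eqref{var}, and
the concavity of the square root. This gives \eqref{adm}.
\end{IEEEproof}

By \eqref{rates} and Proposition~\ref{gap}, a channel with a two-sided output
ensemble has $\ks\geq\chi-\Iacc$ for that ensemble, and $\kw>0$. To finish part
(ii), let $\cE_0$ be a two-sided output ensemble of $\N^{\otimes\ell}$, and let
$\cE$ have a product average. Gram states multiply under tensor products, and
local partial traces preserve separability. So $\cE_0\otimes\cE^{\otimes m}$ is
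a two-sided output ensemble of $\N^{\otimes(\ell+m)}$. Its Holevo information
exceeds its accessible information by at least $mR$. Remark~\ref{pad} gives
$\kw(\N)>0$ and $\ks(\N)\geq mR/(\ell+m)$. Letting $m\to\infty$ completes the
proof of Theorem~\ref{general}.

\subsection{Extension to several receivers}

Theorems~\ref{converse} and~\ref{main} hold for any fixed number $m\geq2$ of
receivers $B_1,\dots,B_m$. ``Separable'' then means fully separable,
``entangled'' means not fully separable, and the total output dimension replaces
$d_Bd_C$. The proofs change in three places.

First, $G$ and $L$ have $m$ factors, which only changes constants such as the
multiples of $\nu$. Second, in Appendix~\ref{app:copies} we average $Y$ over all
$k^m$ ways of choosing one copy per receiver. The component of $Y\psi$ that is
orthogonal to the factors of $\psi$ at exactly a given set of $j\geq1$ receivers
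then enters the variance with weight $k^{-j}$. So Lemma~\ref{copies} holds with
$v_k=k^{-1}\sum_i\|\psi_{\hat\imath}^\dagger Y\psi\|^2+k^{-2}\|Y\psi\|^2$, where
$\psi_{\hat\imath}$ is the product of all factors but the $i$th. Third, in
Lemma~\ref{gram} the $w_y$ are product vectors of all receivers but the $i$th.
Its proof then needs $\Gamma$ not to be fully separable when $X$ is grouped with
$B_i$. The identity $\ev{v}{\Gamma}=P$ provides this for every $i$.

\section{Discussion}

For a mictodiactic channel, the ability to hide one bit from separable
measurements already implies a capacity of at least $\chi(\N)-0.61$ bits. It is
decided by the eigenspaces of the outputs and does not depend on how close the
outputs are to the maximally mixed state.

Several questions remain. Theorem~\ref{converse} is a converse for separable
measurements only, and we do not determine which channels in that class can hide
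from LOCC. We have no bound on the tensor power needed to detect spectral
entanglement. The rate $\chi-\Iacc$ resembles the regularized upper bound of
\cite[Theorem~1]{LWL}, but that bound subtracts only the LOCC accessible
information and allows all ensembles, so the exact capacity is still open in
general. Finally, when $R\leq S_+$ our argument gives only a small positive
worst-case rate, and it would be useful to know the true size of $\kw$ there.

\appendices

\section{Leakage to a fixed measurement}\label{app:fixed}

We prove Lemma~\ref{fixed} with a measured version of Sibson's information
\cite{Sib69}. Fix $\alpha\in(1,2]$. For $T\geq0$ on $BC$ let
$|T|_\alpha=(\sum_xp_x\Tr[\rho_xT]^\alpha)^{1/\alpha}\leq\Tr T$. Let $Q(T)$ be
the supremum of $\sum_y|T_y|_\alpha$ over finite decompositions $T=\sum_yT_y$
into positive operators. The function $Q$ is finite, positively homogeneous, and
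superadditive. It is therefore concave, and it has a supergradient $\Omega$ at
the interior point $I$ of the positive cone. Homogeneity gives $\Tr\Omega=Q(I)$
and
\begin{equation}\label{dual}
|T|_\alpha\leq Q(T)\leq\Tr[\Omega T]\qquad(T\geq0).
\end{equation}
In particular $\Omega\geq0$.

Now let $T\geq0$ act on $B^nC^n$. Condition on $X_1,\dots,X_{n-1}$, and apply
\eqref{dual} to the positive operator that $T$ induces on the last system. This
replaces $\rho_{X_n}$ by $\Omega$ in an upper bound for $\E\Tr[\varrho T]^\alpha$.
Repeating the step for the other systems gives
\begin{equation}
\big(\E\Tr[\varrho T]^\alpha\big)^{1/\alpha}\leq\Tr[\Omega^{\otimes n}T].
\end{equation}
For i.i.d.\ variables $u_i\geq0$, symmetrization and Jensen's inequality give
\begin{equation}
\E\Big|\frac1K\sum_{i=1}^K(u_i-\E u_i)\Big|
\leq\frac2K\,\E\Big(\sum_iu_i^2\Big)^{1/2}
\leq\frac2K\,\E\Big(\sum_iu_i^\alpha\Big)^{1/\alpha}
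\leq2K^{1/\alpha-1}(\E u_1^\alpha)^{1/\alpha}.
\end{equation}
Taking $T=\proj{\xi_y}$ and summing over $y$ yields
$e_n\leq2K^{1/\alpha-1}Q(I)^n$.

It remains to bound $Q(I)$. For a measurement $\{T_y\}$ put
$q_y=\Tr[\bar\rho T_y]$ and $r_{xy}=\Tr[\rho_xT_y]/q_y\in[0,1/p_x]$, omitting
outcomes with $q_y=0$. Jensen's inequality and Taylor's theorem in $\alpha$ give
\begin{equation}
\Big(\sum_y|T_y|_\alpha\Big)^\alpha\leq\sum_{x,y}p_xq_yr_{xy}^\alpha
\leq1+(\alpha-1)\Iacc+c(\alpha-1)^2,
\end{equation}
where $c$ depends only on $\min_xp_x$. Hence
$e_n\leq2\exp\big(-n\frac{\alpha-1}{\alpha}[a-\Iacc-c(\alpha-1)]\big)$. This
tends to zero when $\alpha$ is close enough to $1$.

\section{A concentration inequality for product vectors}\label{app:copies}

We prove Lemma~\ref{copies}. We need the matrix Hoeffding inequality
\cite[Theorem~1.3]{Tropp12}. If $T_1,\dots,T_J$ are independent centered
Hermitian matrices of size $D'$ with $T_j^2\leq I$, then
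\begin{equation}
\Pr\Big\{\lambda_{\max}\Big(\frac1J\sum_jT_j\Big)\geq\epsilon\Big\}
\leq D'e^{-J\epsilon^2/8}.
\end{equation}

On $k$ copies $B_1,\dots,B_k$ and $C_1,\dots,C_k$ of the two systems, define
\begin{equation}
H=\frac1{k^2}\sum_{i,i'=1}^kY_{B_iC_{i'}}\geq0,\qquad
\Psi=\psi_B^{\otimes k}\otimes\psi_C^{\otimes k}.
\end{equation}
Define $H_j$ from $Y_j$ in the same way. In the state $\Psi$, the observable $H$
has mean $u=\ev{\psi}{Y}$. To find its variance, write
\begin{equation}
Y\psi=u\psi+z_B\otimes\psi_C+\psi_B\otimes z_C+z_{BC},
\end{equation}
with $z_B\perp\psi_B$, $z_C\perp\psi_C$, and
$z_{BC}\in\psi_B^\perp\otimes\psi_C^\perp$. Then $(H-u)\Psi$ is a sum of mutually
orthogonal vectors. There are $k$ in which one factor of $\Psi$ is replaced by
$z_B/k$, another $k$ with $z_C/k$, and $k^2$ in which a pair of factors is
replaced by $z_{BC}/k^2$. Thus
\begin{equation}
\|(H-u)\Psi\|^2=\frac{\|z_B\|^2+\|z_C\|^2}{k}+\frac{\|z_{BC}\|^2}{k^2}
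\leq v_k(Y,\psi).
\end{equation}
The function $h$ is convex and $1$-Lipschitz. Integrating it against the
spectral distribution of $H$ in $\Psi$ gives
\begin{equation}\label{sandwich}
h(u)\leq\ev{\Psi}{h(H)}\leq h(u)+\sqrt{v_k(Y,\psi)} .
\end{equation}
The operators $h(H_j)$ are independent, do not depend on $\psi$, and lie between
$0$ and $I$. So with probability at least $1-D^ke^{-J\epsilon^2/8}$,
\begin{equation}
\frac1J\sum_jh(H_j)\leq\E\,h(H)+\epsilon I .
\end{equation}
Evaluate this in $\Psi$. Use the first inequality of \eqref{sandwich} on the
left, and the second together with $\E\sqrt{v_k}\leq\sqrt{\E v_k}$ on the right.
This proves the lemma.

\section{From the Gram state to variance bounds}\label{app:gram}

\begin{IEEEproof}[Proof of Lemma \ref{gram}(a)]
We use the site-by-site measurement argument of Piani \cite{Piani09}, in the
fidelity form given by Lancien and Winter \cite[Theorem~3.2]{LW}. With the
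convention $0^{1/2+it}=0$, put
\begin{equation}
W_t=\sum_x\sqrt{p_x}\,|x\rangle\otimes\rho_x^{1/2+it},\qquad
\Gamma_t=W_tW_t^\dagger .
\end{equation}
The state $\Gamma_t$ is continuous in $t$, and $\Gamma_0=\Gamma$. Let $\{F_o\}$
be the tensor product of informationally complete measurements on $XB$ and on
$C$, and define
\begin{equation}
\theta(t)=\max_\omega\sum_o\sqrt{\Tr[F_o\Gamma_t]\,\Tr[F_o\omega]},
\end{equation}
where $\omega$ ranges over the states that are separable across $XB:C$. This set
is compact and does not contain $\Gamma_0$. So $\theta$ is continuous and
$\theta(0)<1$. Choose $\eta>0$ and $t_0\in(0,\frac12]$ with
$\theta(t)^2\leq e^{-\eta}$ for $|t|\leq t_0$.

Let $F_{o^n}=F_{o_1}\otimes\dots\otimes F_{o_n}$, and let $\omega$ be separable
across $X^nB^n:C^n$. Given the outcomes at the earlier sites, the state of the
next site is separable. Summing over $o_n,o_{n-1},\dots,o_1$ in turn therefore
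gives
\begin{equation}\label{bhatt}
\sum_{o^n}\sqrt{\Tr[F_{o^n}\Gamma_t^{\otimes n}]\,\Tr[F_{o^n}\omega]}
\leq\theta(t)^n .
\end{equation}

Suppose that the $w_y$ lie in $C^n$. Put $\zeta_y=W_t^{\otimes n}\xi_y$ and
$\zeta_y'=(I\otimes\proj{w_y})\zeta_y$. The quantity to be bounded is
$V=\sum_y\|\zeta'_y\|^2=\sum_y\langle\zeta_y|\zeta_y'\rangle$, and we may assume
$V>0$. We have $\sum_y\proj{\zeta_y}\leq\Gamma_t^{\otimes n}$, and the state
$\omega=V^{-1}\sum_y\proj{\zeta_y'}$ is separable across $X^nB^n:C^n$. By
Cauchy--Schwarz and \eqref{bhatt},
\begin{equation}
V=\sum_{o^n}\sum_y\langle\zeta_y|F_{o^n}|\zeta'_y\rangle
\leq\sum_{o^n}\sqrt{\Tr[F_{o^n}\Gamma_t^{\otimes n}]\;V\Tr[F_{o^n}\omega]}
\leq\sqrt V\,\theta(t)^n .
\end{equation}
Hence $V\leq e^{-n\eta}$. Repeat the argument for the cut $XC:B$, and keep the
smaller constants. Finally, $\chi>0$, because otherwise every $\rho_x$ would
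equal the product state $\bar\rho$ and $\Gamma$ would be a product state. So we
may decrease $\eta$ until $\eta<\chi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{gram}(b)]
We remove the large eigenvalues of $\varrho$ with a smooth cutoff. It is chosen
so that $\tilde\varrho$ is a combination of the powers $\varrho^{1/2+it}$ with
exponentially small weight on $|t|>t_0$. Choose $s>0$ with
\begin{equation}\label{schoice}
2s/t_0^2\leq\mu,\qquad 2s/t_0^2+s\leq\eta ,
\end{equation}
and put $\beta=\frac12+t_0^2\leq\frac34$. Let $Z=Z_0-sn+\sum_{j=1}^{N}Z_j$, where
$Z_0$ is standard normal, $N$ is Poisson with mean $sn$, and $Z_1,Z_2,\dots$ are
exponential with mean $1/\beta$, all independent. Obtain $\tilde\varrho$ from
$\varrho$ by replacing each eigenvalue $\lambda>0$ with
\begin{equation}
\lambda\,\Pr\{Z\geq\log\lambda+nS_\ast\}.
\end{equation}
Then $0\leq\tilde\varrho\leq\varrho$, and $\E\Tr\tilde\varrho=\Pr\{Z\geq U\}$.
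Here $U=\log\lambda+nS_\ast$ is independent of $Z$, and $\lambda$ is an
eigenvalue of the random state $\varrho$, drawn with probability $\lambda$. The
variable $U$ is a sum of $n$ bounded centered i.i.d.\ variables. Also
$\E Z=sn(1/\beta-1)\geq sn/3$, and $Z$ has variance $O(n)$. Chebyshev's
inequality gives $\E\Tr\tilde\varrho\to1$.

The function $f(u)=e^{u/2}\Pr\{Z\geq u\}$ is continuous, and it is integrable
because $\beta>\frac12$. With $z=\frac12-it$, its Fourier transform is
\begin{equation}
\hat f(t)=\frac1{2\pi}\int f(u)e^{-itu}\,du=\frac{\E e^{zZ}}{2\pi z}
=\frac1{2\pi z}\exp\Big[\frac{z^2}2+sn\Big(\frac\beta{\beta-z}-1-z\Big)\Big].
\end{equation}
Since $|z|\geq\frac12$ and $\beta-z=t_0^2+it$,
\begin{equation}
|\hat f(t)|\leq\frac{e^{1/8-t^2/2}}{\pi}\,
\exp\Big[sn\Big(\frac{\beta t_0^2}{t_0^4+t^2}-\frac32\Big)\Big].
\end{equation}
The first factor has integral $e^{1/8}\sqrt{2/\pi}<1$. The expression in round
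brackets is at most $1/t_0^2$ for all $t$, and at most $-\frac12$ for
$|t|>t_0$. Hence
\begin{equation}\label{fourier}
\int|\hat f(t)|\,dt\leq e^{sn/t_0^2},\qquad
\int_{|t|>t_0}|\hat f(t)|\,dt\leq e^{-sn/2}.
\end{equation}
Fourier inversion gives, on the support of $\varrho$,
\begin{equation}
\tilde\varrho=e^{-nS_\ast/2}\varrho^{1/2}f(\log\varrho+nS_\ast)
=e^{-nS_\ast/2}\int\hat f(t)\,e^{itnS_\ast}\varrho^{1/2+it}\,dt .
\end{equation}
The first expression and the bound $\sup f\leq e^{sn/t_0^2}$ give
$\Tr\tilde\varrho^2\leq e^{-n(S_\ast-\mu)}$. To the second we apply Minkowski's
inequality. The sum in part (a) is at most $e^{-n\eta}$ for $|t|\leq t_0$, and
at most $\E\Tr\varrho=1$ for all $t$. By \eqref{fourier} and \eqref{schoice},
\begin{equation}
\Big(\sum_y\E\|w_y^\dagger\tilde\varrho\,\xi_y\|^2\Big)^{1/2}
\leq e^{-nS_\ast/2}\big(e^{sn/t_0^2}e^{-n\eta/2}+e^{-sn/2}\big)
\leq2e^{-n(S_\ast+s)/2}.
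\end{equation}
\end{IEEEproof}

\end{document}
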